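# Polynomial-time rates for ordinal counterfactual tensor completion under adaptive policies, with matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ units receives one of $M$ ordered policies on each of $T$ days, and the mean outcomes under all policies are to be predicted. This article studies the accuracy attainable in polynomial time when the mean tensor is bounded and has fixed nonnegative rank, monotone policy factors, and time factors with at most $\kappa$ constant pieces. We construct a semidefinite estimator that allows unknown, adaptive and confounded assignment, given a known lower bound on the assignment probabilities and conditionally centered sub-Gaussian noise. When $N=M=T$ and the overlap is constant, its mean squared error is, up to logarithms, at most $N^{-1}$ for $\kappa\le N^{1/3}$, $\kappa^{3/5}N^{-6/5}$ for $N^{1/3}\le\kappa\le N^{1/2}$, and $\kappa^{1/5}N^{-1}$ for larger $\kappa$. Under a low-degree hardness hypothesis, the general bound has the best polynomial-time exponent whenever $T=O(N)$. The worst-case rate $N^{-4/5}$ is also optimal under a noisy XOR hypothesis.

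*Key words and phrases.* Adaptive assignment, causal inference, computational lower bound, shape constraint, tensor completion.

## 1. Introduction

A government that chooses the strictness of a mobility restriction observes the consequence of one level each day. To decide whether to tighten or relax it, the government needs the outcomes of the other levels. These form a unit by policy by time tensor in which one entry of each policy fiber is observed. Zhen and Wang (2024) model this tensor by a nonnegative CP decomposition with ordinal policy factors and piecewise constant time factors. For independent uniform assignment, fixed rank and $M\le N=T$, their Theorem 5.1 gives mean squared error $N^{-1}$, up to logarithms, for any approximate global minimizer of a nonconvex least squares problem. Their algorithm finds only a local solution, and they leave history-dependent assignment open.

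Low-rank counterfactual prediction has also been developed by Athey et al. (2021) and Agarwal, Shah and Shen (2020). Dwivedi et al. (2022) allow sequential policies and estimate each treatment separately. Mehrotra et al. (2026) allow unknown probabilities for independently assigned binary treatments. For general $N\times N\times N$ tensors, Barak and Moitra (2016) give an efficient method using about $N^{3/2}$ entries, with evidence that fewer do not suffice. Sharper guarantees hold under incoherence and signal strength conditions (Xia, Yuan and Zhang (2021)), including for tensors with a smooth mode (Han, Shi and Zhang (2021)).

These results leave the computational value of an ordinal model undetermined. Separate estimation fails when there are many policies, general tensor methods ignore their order, and signal strength conditions exclude the weak components that govern the worst case.

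In this paper we determine the polynomial-time rate, subject to a hardness hypothesis, for panels with $T=O(N)$. For $N=M=T$, fixed rank and constant overlap, it has three phases.

| Pieces per time factor | Mean squared error, up to logarithms |
|---|---|
| $\kappa\le N^{1/3}$ | $N^{-1}$ |
| $N^{1/3}\le\kappa\le N^{1/2}$ | $\kappa^{3/5}N^{-6/5}$ |
| $N^{1/2}\le\kappa\le N$ | $\kappa^{1/5}N^{-1}$ |

There are three contributions. First, we prove the upper bound for all dimensions, with no hardness hypothesis, eigenvalue gap or initial estimate. Second, the bound holds for unknown assignment rules that react to past outcomes and latent factors, provided that every policy keeps a minimal probability. Third, we prove conditional lower bounds that apply already to randomized experiments. They show that the least squares rate is computationally unattainable in the last two phases. They also show that nonnegativity has a computational benefit: with signed unit factors, the exponent $4/5$ at $\kappa=N$ falls to at most $3/4$.

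Several tools are borrowed. The partial transposition argument comes from Hopkins, Shi and Steurer (2015) and Barak and Moitra (2016), the sparsity relaxation from d'Aspremont et al. (2007), and the geometric partitions from Birgé (1987). Our treatment of assignment uses the method of conditional probabilities (Raghavan (1988)). It is related to online thinning (Dwivedi et al. (2019)) and semi-random reweighting (Cheng and Ge (2018)). The main new device is constraint (6), which transfers monotonicity to a semidefinite relaxation on all policy intervals at once.

Section 2 fixes notation, Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendices.

## 2. Notations

Let $N,M,T\ge2$, $D=N+T$, $\Lambda=\log(NMT)$ and $[n]=\{1,\dots,n\}$. With $r$ the rank bound, $a\lesssim b$ means $a\le(r\Lambda)^Cb$ for a universal $C$. The symbol $\asymp$ hides constants only. Outer and entrywise products are denoted by $\circ$ and $*$, and $\times_j$ is the mode-$j$ product.

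For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. The factorization norm
$$\gamma(B)=\min_{B=PQ^\top}\max_n\|P_{n,:}\|\max_t\|Q_{t,:}\|$$
is semidefinite representable and bounds every entry of $B$. It satisfies $\|B*B'\|_*\le\gamma(B)\|B'\|_*$, as one checks for $B'$ of rank one.

For $F\in\mathbb R^{N\times M\times T}$, write $F_m=F_{:,m,:}$ and $F_0=0$, and define
$$\|F\|_2^2=\frac{\|F\|_F^2}{NMT},\qquad \|F\|_\star^2=\frac{\sum_m\|F_m\|_*^2}{NMT},\qquad \|F\|_V=\sum_{m=1}^M\gamma(F_m-F_{m-1}).$$

## 3. Dynamic counterfactual prediction

### 3.1. Ordinal counterfactual model

For $1\le\kappa\le T$, let $\Gamma(r,\kappa)$ consist of the tensors
$$\Theta=\sum_{k=1}^r u_k\circ v_k\circ w_k,\qquad u_k\in[0,1]^N,\quad v_k\in[0,1]^M,\quad w_k\in[0,1]^T,$$
where each $v_k$ is nondecreasing and each $w_k$ changes value at most $\kappa-1$ times. Every tensor of Zhen and Wang (2024) with entries at most one belongs to this class, because each of its nonnegative components is at most one.

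Order the pairs $i=(n,t)$ by day, and by unit within a day. We observe a policy $X_i\in[M]$ and an outcome
$$Y_i=\Theta^*_{n,X_i,t}+\xi_i,\qquad\Theta^*\in\Gamma(r,\kappa).$$
The estimator takes $r$, $\kappa$ and an overlap level $\rho\in(0,1]$ as inputs. Put $\nu=\rho NT$, $\bar\kappa=\min(\kappa^2,T)$ and
$$\epsilon=\frac{N+T}{\nu}+\min\left\{\frac{\sqrt{N\bar\kappa M}}{\nu},\ \left(\frac{N^2\kappa\bar\kappa}{\nu^4}\right)^{1/5}\right\}.\tag{1}$$
If $\epsilon>1$, we output zero. Below, $1/D\le\epsilon\le1$.

We may take $M$ and $T$ to be powers of two. Otherwise, cover each range by two intervals of the largest possible such length, and solve the four subproblems. A policy outside the current range is coded as $0$ and discarded. This changes $\rho$ and $\epsilon$ by constant factors.

### 3.2. Online thinning

We first select observations whose assignment pattern resembles a randomized experiment. A *record* is a vector $x\in\{0,\dots,M\}^{NT}$, where $x_i=0$ means that observation $i$ is discarded. In the *reference experiment*, the $x_i$ are independent and equal each $m\in[M]$ with probability $\rho/M$.

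For dyadic intervals $I\subset[M]$ and $J\subset[T]$, let
$$p_I=\rho|I|/M,\qquad (B_I)_{nt}=1\{x_{nt}\in I\},\qquad k_n(I,J)=\sum_{t\in J}(B_I)_{nt}.$$
Write $q=p_I|J|$ and $q'=p_{I'}|J'|$. A record is *regular* if, for all dyadic intervals and a large universal $C_0$,
$$\begin{aligned}
\|B_I-p_I\mathbf 1\mathbf 1^\top\|&\le C_0\Lambda(1+\sqrt{p_ID}),\\
\max_nk_n(I,J)&\le C_0\Lambda(1+q),\\
\textstyle\sum_nk_n(I,J)&\le C_0\Lambda(1+Nq),\\
\textstyle\sum_nk_n(I,J)k_n(I',J')&\le C_0\Lambda^3\{Nqq'+(1+q)(1+q')\}\quad\text{if }J\cap J'=\emptyset.
\end{aligned}\tag{2}$$

Let $f(x_1,\dots,x_i)$ be the probability that a partial record becomes irregular when completed by the reference experiment. At step $i$, estimate $f(x_{<i},0)$ and $f(x_{<i},X_i)$ from $(NMT)^6$ fresh simulations each. Choose $x_i\in\{0,X_i\}$ with the smaller estimate, and set $a_i=1\{x_i\ne0\}$. The rule uses neither the assignment probabilities nor future observations.

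### 3.3. Ordinal semidefinite relaxation

**Resolution.** Divide the Haar basis of $\mathbb R^T$ into levels $\lambda$, with the constant vector as a separate level. A level has $L$ vectors $\psi_\ell$, equal to $\pm\tau^{-1/2}$ on disjoint *cells* $J_\ell$ of length $\tau=T/L$. Put $\mu=\min(1,\kappa/L)$, and retain the level if $\mu\ge\epsilon$.

For a retained level, let $h$ be the smallest power of two with $h\ge\max(1/M,\epsilon/\mu)$. Cut $[M]$ into $1/h$ equal consecutive *blocks* $g$, with unit-norm indicators $\chi_g$. Define
$$(\Phi_\lambda\Theta)_{n,g,\ell}=(NMT)^{-1/2}\langle\Theta,e_n\circ\chi_g\circ\psi_\ell\rangle.$$
Let $\Pi$ be the orthogonal projection onto the span of these basis tensors over all retained levels.

**Policy intervals.** Let $I$ be a dyadic union of blocks. If $I$ is one block, put $\mathcal P_0(I)=\{I\}$. Otherwise, form $\mathcal P_0(I)$ by cutting each half of $I$, from its outer end, into pieces of $1,1,2,4,\dots$ blocks. Obtain $\mathcal P_j(I)$ by halving each piece of $\mathcal P_{j-1}(I)$ that is not a single block.

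Let $R_{I,j}$ project $\mathbb R^{1/h}$ orthogonally onto the vectors that are supported on $I$ and sum to zero on each piece of $\mathcal P_j(I)$. Also define
$$\operatorname{Var}_\lambda(I;\Theta)=\max_J\frac1{NMT}\sum_n\sum_{t\in J}\sum_{m\in I}(\Theta_{nmt}-\bar\Theta_{nIt})^2.$$
Here $\bar\Theta_{nIt}$ is the average over $m\in I$, and $J$ ranges over unions of at most $r\kappa$ cells. The maximum is computed by sorting.

**Constraints.** View $\Delta\in\mathbb R^{N\times K\times L}$ as an $N\times KL$ matrix. Let $Z$ have $K\times K$ submatrices $Z_{\ell\ell'}$, and put $G=\sum_\ell Z_{\ell\ell}$. Call $(\Delta,S,Z)$ *admissible* if
$$\begin{pmatrix}S&\Delta\\ \Delta^\top&Z\end{pmatrix}\succeq0,\qquad Z_{\ell\ell'}=Z_{\ell\ell'}^\top,\tag{3}$$
and there are symmetric matrices $Z^+_{\ell\ell'}$ with
$$-Z^+_{\ell\ell'}\preceq Z_{\ell\ell'}\preceq Z^+_{\ell\ell'},\qquad\sum_{\ell,\ell'}Z^+_{\ell\ell'}\preceq2r\kappa G.\tag{4}$$

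Let $A=(r\Lambda)^{C_1}$ for a large universal $C_1$. Given an estimate $\hat\Theta$ and a radius $\delta$, let $\mathcal B_\lambda(\hat\Theta,\delta)$ contain those $\Delta\in\mathbb R^{N\times(1/h)\times L}$ for which some admissible triple and some $\omega\in[0,\infty)^M$ satisfy
$$\operatorname{tr}S\le2r,\qquad\operatorname{tr}Z\le A\delta^2,\qquad\sum_m\omega_m\le\delta^2,\tag{5}$$
$$\langle R_{I,j},G\rangle\le A2^{-j}\Big\{\sum_{m\in I}\omega_m+\operatorname{Var}_\lambda(I;\hat\Theta)\Big\}\quad\text{for all }I\text{ and }0\le j\le\log_2M.\tag{6}$$
Because (6) covers every dyadic interval, the analysis can use a partition chosen from $\Theta^*$. The algorithm never has to estimate that partition.

### 3.4. Iterative localization algorithm

Let $\mathcal K$ be the convex set of tensors that are nondecreasing in $m$ and satisfy $\|\Theta\|_V\le r$ and $\|\Theta-\Pi\Theta\|_2^2\le A\epsilon$. Let $A'=(r\Lambda)^{C_2}$, where $C_2$ is sufficiently large given $C_1$.

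**Algorithm 1.** Compute the $a_i$, and set $\hat\Theta=0$ and $\delta=r$. Repeat the following steps $\lceil\log_2\log_2D\rceil$ times.

1. At each retained level, keep the $r\kappa$ time slices of $\Phi_\lambda\hat\Theta$ with the largest Frobenius norms and zero the rest. Take the best rank-$r$ approximation in the unit mode, and then in the time mode. Call the result $\hat\Phi_\lambda$.
2. Let $\Theta^+$ minimize $\sum_ia_i\{Y_i-(\Pi\Theta)_{n,X_i,t}\}^2$ over $\Theta\in\mathcal K$, subject to $\Phi_\lambda\Theta-\hat\Phi_\lambda\in\mathcal B_\lambda(\hat\Theta,\delta)$ at every retained level. If this is infeasible, stop.
3. Replace $\hat\Theta$ by $\Theta^+$ and $\delta$ by $(A'\delta\sqrt\epsilon)^{1/2}$.

The output is $\hat\Theta$. Step 2 is a semidefinite program of polynomial size with bounded variables. As usual, we count its solution as a polynomial-time operation and ignore rounding errors.

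## 4. Asymptotic properties

Let $(\mathcal F_i)$ be a filtration to which $(X_i,Y_i)$ is adapted. It may contain unobserved covariates.

**Assumption A.** For all $i$ and $m$, $P(X_i=m\mid\mathcal F_{i-1})\ge\rho/M$.

The probabilities may depend on $\Theta^*$ and on the past of every unit. For example, a unit may keep yesterday's policy with probability $1-\rho$ and redraw it uniformly otherwise. The independent design of Zhen and Wang (2024) is included, with $\rho=Mp_{\min}$.

**Assumption B.** For all $i$ and all real $s$, $\mathbb E(e^{s\xi_i}\mid\mathcal F_{i-1},X_i)\le e^{s^2/2}$.

This permits heteroscedastic martingale noise, but excludes selection on the current noise.

**Theorem 4.1.** *Algorithm 1 runs in time polynomial in $NMT$. Under Assumptions A and B, for every $\Theta^*\in\Gamma(r,\kappa)$,*
$$\mathbb E\,\frac{\|\hat\Theta-\Theta^*\|_F^2}{NMT}\le\{r\log(NMT)\}^C\,\epsilon,$$
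*where $\epsilon$ is given by (1) and $C$ is universal.*

The exponent $4/5$ has a simple explanation. Take $N=T=\kappa$ and $\rho=1$. An increasing response can conceal an oscillating rank-one interaction of height $1/K$ on $K$ policy intervals. Efficient detection requires squared height about $\sqrt K/N$. The two scales meet at $K=N^{2/5}$.

Lower bounds for all efficient estimators require a complexity assumption. For a testing problem with independent observations under the null, let $\operatorname{Adv}_d$ be the null $L^2$ norm of the projection of the likelihood ratio onto sums of functions of at most $d$ observations.

**Hypothesis L.** Along any sequence of the planted rank-one Bernoulli problems of Appendix B, if $\operatorname{Adv}_d\to1$ with $d$ a fixed positive power of $N$, then no randomized polynomial-time test has both error probabilities tending to zero.

This is the low-degree conjecture for this particular family (Hopkins (2018); Kunisky, Wein and Bandeira (2022)). The required bounds on $\operatorname{Adv}_d$ are proved unconditionally.

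**Hypothesis X.** Let $s^1,\dots,s^{12}$ be independent and uniform on $\{\pm1\}^q$. Each of $n_0=\operatorname{poly}(q)$ independent samples consists of a uniform index $j\in[q]^{12}$ and a sign with mean $\beta\prod_ls^l_{j_l}$. If $n_0\beta^2\le q^{6-\zeta}$ for a fixed $\zeta>0$, no randomized polynomial-time test distinguishes this model from $\beta=0$ with vanishing errors.

This is the partite form of the conjectured threshold for noisy XOR. See Bresler and Harbuzova (2026) for this family of problems.

**Theorem 4.2.** *Fix $r\ge6$ and $\zeta>0$. Let $N\to\infty$ with $T=O(N)$ and with $M$ and $1/\rho$ at most polynomial in $N$. Let the policies be independent, each $m<M$ having probability $\rho/M$, and let the outcomes be independent Bernoulli variables. Define the risk as the supremum of $\mathbb E\|\hat\Theta-\Theta^*\|_2^2$ over tensors in $\Gamma(r,\kappa)$ with entries in $[0,1]$.*

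*(a) Under Hypothesis L, no polynomial-time estimator has risk $O(N^{-\zeta}\min\{1,\epsilon\})$.*

*(b) Under Hypothesis X, if $N=T=\kappa=q^5$, $M=q^2$ and $\rho=1$, no polynomial-time estimator has risk $O(N^{-4/5-\zeta})$.*

*(c) Let $N=M=T=\kappa$ and $\rho=1$, and enlarge the class by allowing $u_k\in[-1,1]^N$. Under Hypothesis L, no polynomial-time estimator has risk $O(N^{-3/4-\zeta})$.*

In the range of part (a), unknown adaptive assignment therefore has the same worst-case exponent as a known independent design with the same overlap. Part (b) falls within the scope of Theorem 5.1 of Zhen and Wang (2024), which gives $N^{-1}$ up to logarithms. Under Hypothesis X, no efficient algorithm can always produce the approximate minimizer required by that theorem.

## 5. Conclusion and discussions

The three structures of the model have distinct computational roles. Ordinality makes the rate independent of the number of policies, up to logarithms. Under Hypothesis L, nonnegativity improves its exponent. Fusion removes the computational gap in square panels when $\kappa\le N^{1/3}$.

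The estimator establishes what is attainable and is not designed for practical computation. We have not optimized the powers of $r$ and $\Lambda$. When $T\gg N$, Theorem 4.1 remains valid, but we do not claim that its term $T/\nu$ is optimal.

## Appendix A: Proof of Theorem 4.1

"With high probability" means with failure probability at most $(NMT)^{-C}$ for any prescribed $C$, after enlarging the implicit constants.

### A.1. Regularity of the record

**Lemma A.1.** *The selected record is regular with probability at least $1-2(NMT)^{-2}$.*

*Proof.* In the reference experiment, the first line of (2) follows from the matrix Bernstein inequality (Tropp (2012)), since the summands have norm at most one and total variance at most $p_ID$. The next two lines are Chernoff bounds. For the last line, truncate the counts at their Chernoff bounds. The products are independent over $n$, have mean at most $qq'$, and are at most $C\Lambda^2(1+q)(1+q')$. Another Chernoff bound applies. A union bound gives $f(\emptyset)\le(NMT)^{-2}$.

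Given the past, the law of $X_i$ is a mixture with weight $\rho$ on the uniform law. Hence
$$\mathbb E\big[\min\{f(x_{<i},0),f(x_{<i},X_i)\}\mid\text{past}\big]\le(1-\rho)f(x_{<i},0)+\frac\rho M\sum_mf(x_{<i},m)=f(x_{<i}).$$
Each simulation estimate has expected absolute error at most $(NMT)^{-3}/2$. Thus $\mathbb Ef$ increases by at most $(NMT)^{-3}$ per step. After $NT$ steps, $f$ is the indicator of irregularity. ∎

All later bounds are asserted on the event of regularity. We intersect with this event and never condition on it.

### A.2. Approximation and feasibility

At each level, the Haar coefficients of $\Theta^*$ vanish outside at most $r\kappa$ cells. Any $r\kappa$ cells cover at most a fraction $r\mu$ of the days. Put $K_\lambda=\min(M,\sqrt{\mu/\epsilon})$.

**Lemma A.2.** *We have $\Theta^*\in\mathcal K$. At each retained level there is a nonrandom partition $\mathcal P^*$ of $[M]$ into dyadic unions of blocks such that*
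$$|\mathcal P^*|\lesssim K_\lambda,\qquad\sum_{I\in\mathcal P^*}\operatorname{Var}_\lambda(I;\Theta^*)\lesssim\epsilon.$$

*Proof.* Let $o(I)=\sum_k\{v_k(\max I)-v_k(\min I)\}$. Its sum over disjoint intervals is at most $r$, and
$$\operatorname{Var}_\lambda(I;\Theta^*)\le r\mu\,(|I|/M)\,o(I)^2.$$
The sum of these variances over all blocks is at most $2r^3\epsilon$, because either the blocks are single policies or $h<2\epsilon/\mu$. By Bessel's inequality, this sum bounds the contribution of a retained level to $\|\Theta^*-\Pi\Theta^*\|_2^2$. A discarded level contributes at most $r^3\mu\le r^3\epsilon$. Also $\|\Theta^*\|_V\le\sum_kv_k(M)\le r$. Hence $\Theta^*\in\mathcal K$.

Starting from $[M]$, halve every interval that is larger than a block and has $o(I)>\sqrt{\epsilon/\mu}$. At most $r\sqrt{\mu/\epsilon}$ intervals are split at each depth, which bounds $|\mathcal P^*|$. The resulting single blocks contribute at most $2r^3\epsilon$, and the other intervals at most $r\epsilon$. ∎

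Through Section A.4, suppose that $\hat\Theta$ is nondecreasing in $m$, $\|\hat\Theta-\Theta^*\|_2\le\delta$ and $\delta^2\ge\epsilon$. Put $\omega^*_m=\|\hat\Theta_m-\Theta^*_m\|_F^2/(NMT)$. The square root of $\operatorname{Var}_\lambda(I;\cdot)$ is a seminorm, so
$$\operatorname{Var}_\lambda(I;\Theta^*)\le2\operatorname{Var}_\lambda(I;\hat\Theta)+2\sum_{m\in I}\omega^*_m.\tag{7}$$
The same holds with $\Theta^*$ and $\hat\Theta$ exchanged.

**Lemma A.3.** *The tensor $\Theta^*$ is feasible in Step 2.*

*Proof.* Each operation in Step 1 is a best approximation from a set containing $\Phi_\lambda\Theta^*$, so it at most doubles the error. It also preserves the structure imposed by the preceding operations. Thus $\Delta=\Phi_\lambda\Theta^*-\hat\Phi_\lambda$ has $\|\Delta\|_F\le8\delta$, unit and time ranks at most $2r$, and at most $2r\kappa$ nonzero time slices.

Let $S$ and $Q$ be the projections onto its unit and time spans. Write $\Delta_n=\Delta_{n,:,:}$ and set
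$$G^0=\sum_n\Delta_n\Delta_n^\top,\qquad Z_{\ell\ell'}=2rQ_{\ell\ell'}G^0,\qquad Z^+_{\ell\ell'}=2r|Q_{\ell\ell'}|G^0.$$
Expand $\operatorname{vec}\Delta_n=\sum_kq_k\otimes\Delta_nq_k$ in an orthonormal basis of the range of $Q$. Cauchy–Schwarz gives
$$\operatorname{vec}\Delta_n(\operatorname{vec}\Delta_n)^\top\preceq2r\,Q\otimes\Delta_n\Delta_n^\top.$$
Hence $\Delta^\top\Delta\preceq Z$, and (3) follows since $S\Delta=\Delta$. Condition (4) follows from $\sum|Q_{\ell\ell'}|\le(\sum_\ell Q_{\ell\ell}^{1/2})^2\le2r\kappa\operatorname{tr}Q$. Condition (5) holds with $\omega=\omega^*$.

For (6), we first show that every nondecreasing $y\in\mathbb R^{1/h}$ satisfies
$$\|R_{I,j}y\|^2\lesssim2^{-j}\sum_{g\subset I}(y_g-\bar y_I)^2.\tag{8}$$
A piece $P\in\mathcal P_0(I)$ of $s$ blocks contributes nothing if $s\le2^j$. Otherwise, monotonicity bounds its contribution by $4\cdot2^{-j}s\max_{g\subset P}(y_g-\bar y_I)^2$. There are at least $s$ blocks of $I$ on each side of $P$. On one of these sides, every squared deviation is at least that maximum. Summing over the $O(\Lambda)$ pieces proves (8).

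Apply (8) to the block coefficients of each fiber of $\Theta^*$, and use Bessel's inequality on its at most $r\kappa$ active cells. This gives
$$\|(\Phi_\lambda\Theta^*)\times_2R_{I,j}\|_F^2\lesssim2^{-j}\operatorname{Var}_\lambda(I;\Theta^*).$$
The same argument applies to the selected slices of $\Phi_\lambda\hat\Theta$, with $\operatorname{Var}_\lambda(I;\hat\Theta)$ on the right. The two rank truncations are projections in other modes and cannot increase the left side. Finally, $\langle R_{I,j},G\rangle\le4r^2\|\Delta\times_2R_{I,j}\|_F^2$. Together with (7), this proves (6) for large $C_1$. ∎

### A.3. The empirical norm

Write $\|F\|_a^2=\nu^{-1}\sum_ia_iF_{n,X_i,t}^2$.

**Lemma A.4.** *Every tensor $F$ satisfies*
$$\big|\|F\|_a^2-\|F\|_2^2\big|\lesssim\sqrt\epsilon\,\|F\|_V\|F\|_\star+\epsilon\|F\|_V^2.$$

*Proof.* Let $\Xi_I=B_I-p_I\mathbf 1\mathbf 1^\top$, and let $U_I$ be the average of $F_m*F_m$ over $m\in I$. With $I'$ the parent of a dyadic interval $I$, telescoping gives
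$$\nu(\|F\|_a^2-\|F\|_2^2)=\langle\Xi_{[M]},U_{[M]}\rangle+\sum_{I\ne[M]}\langle\Xi_I,U_I-U_{I'}\rangle.$$
Let $V(I')$ be the sum of $\gamma(F_m-F_{m-1})$ over consecutive pairs in $I'$. Let $s(I')$ be the average of $\|F_m\|_*$ over $I'$. Factoring a difference of squares gives $\|U_I-U_{I'}\|_*\le3V(I')s(I')$. Moreover,
$$s(I')\le\sqrt{NT}\,\|F\|_V,\qquad\sqrt{p_{I'}}\,s(I')\le\sqrt\nu\,\|F\|_\star.$$
By (2), the term for $I$ has absolute value $\lesssim V(I')\{\sqrt{\nu D}\|F\|_\star+D\|F\|_V\}$. At each depth the $V(I')$ sum to at most $\|F\|_V$. The first term is handled in the same way, using $\|U_{[M]}\|_*\le\|F\|_Vs([M])$. The claim follows from $D/\nu\le\epsilon$. ∎

### A.4. The noise

Let $W_i$ be $d_1\times d_2$ matrices determined by $\mathcal F_{i-1}$, $X_i$ and the simulations. Put $\mathcal V=\max\{\|\sum W_iW_i^\top\|,\|\sum W_i^\top W_i\|\}$. Under Assumption B, the master bound for adapted sequences of Tropp (2011), applied to symmetric dilations, gives
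$$P\Big(\Big\|\sum_i\xi_iW_i\Big\|\ge s,\ \mathcal V\le v\Big)\le(d_1+d_2)e^{-s^2/(2v)}.\tag{9}$$

The next lemma uses sign vectors in the manner of Bilu and Linial (2006). Its weights may depend on all the data.

**Lemma A.5.** *Form a matrix $U$, with dimensions at most $NMT$, by adding each $\pm a_i\xi_i$ to one entry, with the entry and sign determined by $(i,X_i)$. Let $k_{xy}$ count the selected observations in entry $(x,y)$. With high probability, simultaneously for all weights $\alpha_x,\beta_y\in\{0\}\cup[(NMT)^{-C},(NMT)^C]$,*
$$\|(\alpha_xU_{xy}\beta_y)\|^2\lesssim\max_x\sum_y\alpha_x^2\beta_y^2k_{xy}+\max_y\sum_x\alpha_x^2\beta_y^2k_{xy}.$$

*Proof.* Let $\sigma,\sigma'$ have entries in $\{0,\pm1\}$ and support sizes $s,s'$. Let $v$ be the total count on the product of their supports. Apply the scalar case of (9), with a union bound over the vectors and over $v\le NT$. This yields $(\sigma^\top U\sigma')^2\lesssim v(s+s')$ for all such vectors.

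Consider any submatrix whose row and column counts are at most $d$. Vectors supported on it have $v\le d\min(s,s')$, so $(\sigma^\top U\sigma')^2\lesssim dss'$. By sorting its coordinates, any unit vector $y$ is a nonnegative combination of normalized sign vectors with total coefficient
$$\sum_s|y|_{(s)}(\sqrt s-\sqrt{s-1})=O(\sqrt\Lambda).$$
The submatrix therefore has squared norm $\lesssim d$. To finish, divide the rows and columns into $O(\Lambda)$ classes on which the weights vary by at most a factor of two. ∎

Fix a retained level and a nonrandom partition $\mathcal Q$ into $K$ dyadic unions of blocks $c$. Put $q_c=p_c\tau$ and
$$E^{\mathcal Q}_{nc\ell}=q_c^{-1/2}\sum_{t\in J_\ell}a_{nt}\xi_{nt}\operatorname{sign}(\psi_\ell(t))1\{X_{nt}\in c\}.$$
Let $b=1+1/(\rho h\tau)$. Since $h\ge\epsilon/\mu$ and $\nu\epsilon\ge D$,
$$b\le1+\frac{N\min(L,\kappa)}{\nu\epsilon},\qquad b\le1+\min(L,N),\qquad\frac1h\le D.\tag{10}$$

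**Lemma A.6.** *With high probability, every admissible triple satisfies*
$$\langle E^{\mathcal Q},\Delta\rangle^2\lesssim\operatorname{tr}S\cdot\operatorname{tr}Z\cdot\mathcal W(K),\qquad\mathcal W(K)=D+\min\{\sqrt{NKL},\ \kappa(\sqrt{NK}+Kb)\}.$$

*Proof.* Write $E=E^{\mathcal Q}$ and $H=E^\top E$, so that $H_{\ell\ell'}=\sum_nE_{n,:,\ell}E_{n,:,\ell'}^\top$. By (3), $\Delta=S^{1/2}OZ^{1/2}$ for some $O$ with $\|O\|\le1$. Hence
$$\langle E,\Delta\rangle^2\le\operatorname{tr}S\,\langle Z,H\rangle.\tag{11}$$

Let $z_{nc\ell}=k_n(c,J_\ell)/q_c$. A dot or a set in place of an index denotes summation. For a dyadic range $\mathcal L$ of cells, (2) and (10) give
$$\begin{gathered}z_{nc\mathcal L}\lesssim b+|\mathcal L|,\qquad z_{n\cdot\ell}\lesssim\min(Kb,D),\\ \sum_nz_{nc\ell}\lesssim N,\qquad\sum_nz_{nc\ell}z_{nc'\ell'}\lesssim N+b^2\quad(\ell\ne\ell').\end{gathered}\tag{12}$$
The bound by $D$ uses $z_{n\cdot\ell}\le k_n([M],J_\ell)/(\rho h\tau)$. Lemma A.5 now gives $\|H_{\ell\ell}\|\lesssim D$.

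Let $\tilde H$ have submatrices $H_{\ell\ell'}^\top$. Take disjoint dyadic ranges $\mathcal L'$ and $\mathcal L$, with $\mathcal L'$ earlier. In $\tilde H_{\mathcal L'\mathcal L}$, the entry in row $(c,\ell')$ and column $(c',\ell)$ is $\sum_nE_{nc\ell}E_{nc'\ell'}$. This matrix equals $\sum_i\xi_iW_i$, summed over observations in $\mathcal L$. Inequality (9) applies because $E'_n=E_{n,:,\mathcal L'}$ is determined before $\mathcal L$ begins. Direct multiplication gives
$$\sum_iW_iW_i^\top=\bigoplus_c\sum_nz_{nc\mathcal L}E_n'^\top E'_n,\qquad\sum_iW_i^\top W_i=\bigoplus_{\ell\in\mathcal L}\sum_nz_{n\cdot\ell}E'_nE_n'^\top.$$

Each direct summand is the Gram matrix of a weighted unfolding of $E$. In the first case the rows are $(n,c')$ and the columns are $\ell'$. In the second the rows are $c'$ and the columns are $(n,\ell')$. Lemma A.5 yields
$$\mathcal V\lesssim\max\Big\{z_{nc\mathcal L}z_{nc'\mathcal L'},\ \sum_nz_{nc\mathcal L}z_{n\cdot\ell'},\ \sum_nz_{n\cdot\ell}z_{nc'\mathcal L'},\ z_{n\cdot\ell}z_{n\cdot\ell'}\Big\},$$
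where the maximum also runs over the free indices, with $\ell\in\mathcal L$ and $\ell'\in\mathcal L'$. By (12), $\mathcal V\lesssim NKL+D^2$. If both ranges are single cells, then also $\mathcal V\lesssim NK+K^2b^2$. By (9) and a union bound,
$$\|\tilde H_{\mathcal L'\mathcal L}\|\lesssim\sqrt{NKL}+D,\qquad\|H_{\ell\ell'}\|\lesssim\sqrt{NK}+Kb\quad(\ell\ne\ell').$$

Every pair $\ell'<\ell$ is separated by the two halves of exactly one dyadic range. Ranges of equal length are disjoint, so summing over lengths gives $\|\tilde H\|\lesssim D+\sqrt{NKL}$. The symmetry in (3) implies $\langle Z,H\rangle=\langle Z,\tilde H\rangle\le\operatorname{tr}Z\,\|\tilde H\|$.

Alternatively, (4) gives $\sum\|Z_{\ell\ell'}\|_*\le\sum\operatorname{tr}Z^+_{\ell\ell'}\le2r\kappa\operatorname{tr}Z$. Treating $\ell=\ell'$ separately, we obtain $\langle Z,H\rangle\lesssim\operatorname{tr}Z\{D+\kappa(\sqrt{NK}+Kb)\}$. Substitute the smaller bound in (11). ∎

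**Lemma A.7.** *Let $E^\lambda$ be the noise array for the partition into blocks. With high probability, $|\langle E^\lambda,\Delta\rangle|\lesssim\delta\sqrt{\nu\epsilon}$ simultaneously for all retained levels, all $(\hat\Theta,\delta)$ as above, and all $\Delta\in\mathcal B_\lambda(\hat\Theta,\delta)$.*

*Proof.* We first check that $\mathcal W(K_\lambda)\lesssim\nu\epsilon$. Let $L'=\min(L,\kappa^2)$. Then $L'\le\bar\kappa$ and $\mu L'\le\kappa$, so (1) gives
$$\sqrt{NK_\lambda L'}\le\min\{\sqrt{NM\bar\kappa},\ (N^2\kappa\bar\kappa/\epsilon)^{1/4}\}\le\nu\epsilon.$$
This settles the case $L\le\kappa^2$. If $L>\kappa^2$, then (10) also gives
$$\kappa K_\lambda b\le\kappa K_\lambda+\frac{\kappa^2NK_\lambda}{\nu\epsilon}\le\sqrt{T/\epsilon}+\nu\epsilon\le2\nu\epsilon.$$

The partitions $\mathcal Q_j=\bigcup_{I\in\mathcal P^*}\mathcal P_j(I)$ are nonrandom and nested, with $|\mathcal Q_j|\lesssim2^jK_\lambda$. Thus $\mathcal W(|\mathcal Q_j|)\lesssim2^j\nu\epsilon$. Work on the event that Lemma A.6 holds for all of them.

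Let the rows of $O_j$ be the normalized indicators of the members of $\mathcal Q_j$, in block coordinates. Put $P_j=O_j^\top O_j$, $P_{-1}=0$ and $T_j=O_j(P_j-P_{j-1})$. The last $P_j$ is the identity, so
$$\langle E^\lambda,\Delta\rangle=\sum_{j=0}^{\log_2M}\langle E^{\mathcal Q_j},\Delta\times_2T_j\rangle.$$
Conjugating each $Z_{\ell\ell'}$ and $Z^+_{\ell\ell'}$ by $T_j$ gives an admissible triple for $\Delta\times_2T_j$. It has the same $S$, and its third member has trace $\langle P_j-P_{j-1},G\rangle$.

For $j=0$, this trace is at most $A\delta^2$. For $j\ge1$, conditions (5) and (6), inequality (7) and Lemma A.2 bound it by
$$\sum_{I\in\mathcal P^*}\langle R_{I,j-1},G\rangle\lesssim2^{-j}(\delta^2+\epsilon)\lesssim2^{-j}\delta^2.$$
The factors $2^j$ and $2^{-j}$ cancel in Lemma A.6. Summing over $j$ proves the claim. ∎

### A.5. Completion of the proof

Work on the events of Lemmas A.1 and A.7. Suppose that the current iterate satisfies the conditions stated before (7), as the initial one does. By Lemma A.3, $\Theta^*$ is feasible. Put $F=\Pi(\Theta^+-\Theta^*)$ and $F^\circ=\Theta^*-\Pi\Theta^*$. Comparing objective values gives
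$$\|F\|_a^2\le\frac4\nu\sum_ia_i\xi_iF_{n,X_i,t}+4\|F^\circ\|_a^2=\frac4{\sqrt\nu}\sum_\lambda\langle E^\lambda,\Phi_\lambda F\rangle+4\|F^\circ\|_a^2.\tag{13}$$
Each $\Phi_\lambda F$ is a difference of two members of $\mathcal B_\lambda(\hat\Theta,\delta)$. By Lemma A.7, the first term is $\lesssim\delta\sqrt\epsilon$.

Averaging over time cells does not increase $\gamma$. Averaging over policy blocks does not increase $\|\cdot\|_V$, since it maps each unit step to a nondecreasing function with values in $[0,1]$. Each level of $\Pi$ is a difference of at most two such averages. Hence $\|F\|_V,\|F^\circ\|_V\lesssim1$.

The slices of $F^\circ$ have rank at most $r$, so $\|F^\circ\|_\star\lesssim\sqrt\epsilon$. Lemma A.4 gives $\|F^\circ\|_a^2\lesssim\epsilon$. Next, principal submatrices of (3) give $\|\Delta_{:,g,:}\|_*^2\le G_{gg}\operatorname{tr}S$. Summing over $g$, and then using the triangle inequality over levels, gives $\|F\|_\star\lesssim\delta$.

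Lemma A.4 and (13) now yield $\|F\|_2^2\lesssim\delta\sqrt\epsilon$. Both $\Theta^+$ and $\Theta^*$ lie in $\mathcal K$, so
$$\|\Theta^+-\Theta^*\|_2^2\le A'\delta\sqrt\epsilon$$
for large $C_2$. The next iterate therefore satisfies the same conditions.

After $s$ steps, $\delta=A'\sqrt\epsilon\,\{r/(A'\sqrt\epsilon)\}^{2^{-s}}$. Since $A'\ge r$ and $\epsilon\ge1/D$, the final radius is at most $2A'\sqrt\epsilon$. The exceptional event has probability at most $3(NMT)^{-2}$, and the loss never exceeds $4r^2$. This proves the risk bound. Checking (2), running the simulations and performing Steps 1–3 all take polynomial time. ∎

## Appendix B: Proof of Theorem 4.2

### B.1. A planted testing problem

Let $\pi(k,g)$ be the following law on $\{0,\pm1\}^{kg}$. In each of $k$ groups of $g$ coordinates, independently, one uniformly chosen coordinate receives a uniform sign. The other coordinates are zero.

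Take $K=k'g'$ disjoint policy intervals, each of assignment probability $p$, and $L=kg$ disjoint time intervals of length $\tau$. Let $\Theta^0$ depend only on the policy, take values in $[1/4,3/4]$, and equal $\theta_c$ on the $c$th interval. Under the null, the Bernoulli means are $\Theta^0$. Under the alternative, they are
$$\Theta^0+\alpha\,x\circ z\circ y,\qquad x\sim\pi(N,1),\quad z\sim\pi(k',g'),\quad y\sim\pi(k,g).$$
Here $\alpha\le1/4$ and the three vectors are independent. We extend $z$ and $y$ to be constant on their intervals and zero elsewhere. The energy $\mathcal E=\|\alpha\,x\circ z\circ y\|_2^2$ is nonrandom.

**Lemma B.1.** *Suppose that $g\le k$ and $g'\le k'$, and put $\vartheta=\tau p\alpha^2\sqrt{Nkk'/(gg')}$. Then*
$$\operatorname{Adv}_d^2\le1+\sum_{j=1}^d(6\vartheta d^3)^j.$$

*Proof.* Given the signal $s$, the likelihood ratio is $\prod_i(1+\phi_i)$, where
$$\phi_i=s_{n,X_i,t}\,\frac{Y_i-\Theta^0_{X_i}}{\Theta^0_{X_i}(1-\Theta^0_{X_i})}.$$
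Under the null, the $\phi_i$ are independent and centered. For an independent signal, marked by tildes, put $o_i=\mathbb E_0\phi_i\tilde\phi_i$. Then
$$\operatorname{Adv}_d^2=\mathbb E\sum_{|U|\le d}\prod_{i\in U}o_i\le\sum_{j=0}^d\frac{\mathbb E(\sum_io_i)^j}{j!}.$$
The inequality holds because each product of the $o_i$ is a nonnegative combination of terms $m(x,z,y)m(\tilde x,\tilde z,\tilde y)$, with $m$ a monomial. Such terms have nonnegative expectation. Moreover,
$$\sum_io_i=\tau p\alpha^2\langle x,\tilde x\rangle\langle y,\tilde y\rangle\sum_c\frac{z_c\tilde z_c}{\theta_c(1-\theta_c)}.$$
For the same reason, the last weights may be increased to $6$.

The overlap of two draws from $\pi(k,g)$ is a sum of $k$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/g$. Expand its $j$th moment over partitions of $[j]$ without singletons. Since $k/g\ge1$, the moment is at most $j^j(k/g)^{j/2}$. Applying this to the three overlaps proves the lemma. ∎

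If $\vartheta=O(N^{-\eta})$ with $\eta>0$, then $\operatorname{Adv}_d\to1$ for $d=\lfloor N^{\eta/4}\rfloor$. On the other hand, an estimator with risk $o(\mathcal E)$ under both hypotheses gives a test with vanishing errors: reject when $\|\hat\Theta-\Theta^0\|_2>\sqrt{\mathcal E}/2$. Hypothesis L therefore excludes polynomial-time estimators with risk $o(\mathcal E)$. Below we take $\eta=\zeta/2$.

### B.2. Proof of part (a)

Consider means equal to $1/4+\alpha b_n$ for $m<M$ and to $3/4$ for $m=M$, where $b\in\{0,1\}^N$. For $\alpha\le1/4$ these belong to $\Gamma(2,1)$. Changing one $b_n$ costs Kullback–Leibler divergence $O(\rho T\alpha^2)$. Take $\alpha^2$ to be a small multiple of $\min(1,N/\nu)$. Assouad's lemma (Tsybakov (2009)) shows that every estimator has risk at least a constant multiple of $\min(1,N/\nu)$.

Since $T=O(N)$, it remains to treat the second term of (1), which is
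$$\epsilon_2=\frac{\sqrt{N\bar\kappa\min(M,K_*)}}\nu,\qquad K_*=\left(\frac{\kappa\nu}{\bar\kappa\sqrt{N\bar\kappa}}\right)^{2/5}.$$
If $K_*<1$ or $\kappa\le2$, then $\epsilon_2=O(N/\nu)$ and we are done. Passing to a subsequence, assume otherwise.

Choose
$$k=\lfloor(\kappa-1)/2\rfloor,\quad g=\min(k,\lfloor T/k\rfloor),\quad k'=K=\min(M-1,\lfloor K_*\rfloor),\quad g'=1.$$
Then $L\asymp\bar\kappa$ and $g\asymp\bar\kappa/\kappa$. Use time intervals of length $\tau=\lfloor T/L\rfloor$. Use consecutive policy intervals of length $\lfloor(M-1)/K\rfloor$ starting at $1$, so that $p\asymp\rho/K$. Set $\theta_c=1/4+c/(4K)$, and let $\Theta^0=3/4$ on the remaining policies.

With $\alpha^2=N^{-\eta}g\epsilon_2$, we have
$$\mathcal E\asymp N^{-\eta}\epsilon_2,\qquad\vartheta\asymp\frac{\nu\mathcal E}{\sqrt{NKL}}\asymp N^{-\eta},\qquad\alpha^2K^2\asymp N^{-\eta}(K/K_*)^{5/2}\to0.$$
In particular, $\alpha\le1/(8K)$ eventually. Each alternative equals
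$$\sum_{s\in\{\pm1\}}\ \sum_{s'\in\{0,\pm1\}}1\{x=s\}\circ(\Theta^0+\alpha ss'z)\circ1\{y=s'\}.\tag{14}$$
Its policy factors are nondecreasing with values in $[0,1]$. Its time factors change at most $2k\le\kappa-1$ times. Both hypotheses thus lie in $\Gamma(6,\kappa)$, and Section B.1 applies. ∎

### B.3. Proof of part (b)

Take $n_0=\lceil q^{10}\log^2q\rceil$ samples with $\beta=q^{-2-\eta}$, so that Hypothesis X applies. Read the first five indices as a unit, the next five as a day, and the last two as a policy. With probability tending to one, every pair $(n,t)$ occurs. Keep its first sample, with policy $X$ and sign $s$, and draw
$$Y\sim\operatorname{Bernoulli}\{1/4+X/(4M)+s/4\}.$$
The policies are independent and uniform. The mean tensor is $\Theta^0_m=1/4+m/(4M)$ under the null. Under the alternative it has the form (14), with sign vectors $x,z,y$ and $\alpha=\beta/4\le1/(8M)$ for large $q$. Its energy is $N^{-4/5-2\eta/5}/16$. An estimator with risk $O(N^{-4/5-\zeta})$ would therefore give a test contradicting Hypothesis X. ∎

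### B.4. Proof of part (c)

Take $\Theta^0=1/2$, $k=N$, $g=\tau=1$ and $k'=g'=\lfloor N^{1/4}\rfloor$. Use policy intervals of length $\lfloor M/K\rfloor$, and put $\alpha=N^{-\eta/2}/k'$. Then $\vartheta\asymp N^{-\eta}$ and $\mathcal E\asymp N^{-3/4-\eta}$.

The cumulative increases and decreases of $\alpha z$ give $\alpha z=v_1-v_2$, where $v_1,v_2$ are nondecreasing with values in $[0,\alpha k']\subset[0,1]$. The alternative is therefore
$$\frac12+\sum_{s\in\{\pm1\}}\Big[(sx)\circ v_1\circ1\{y=s\}+(-sx)\circ v_2\circ1\{y=s\}\Big].$$
It has five components, and only its unit factors are signed. Section B.1 completes the proof. ∎
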